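\documentclass[conference,a4paper]{IEEEtran}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage{amsmath,amssymb,dsfont}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{defn}{Definition}

\newcommand{\E}{\mathds{E}}
\newcommand{\Prob}{\mathds{P}}
\newcommand{\dtv}{d_\mathrm{TV}}
\newcommand{\dmax}{d_{\max}}
\newcommand{\Dm}{D_\mathrm{mse}}
\newcommand{\Dr}{D_\mathrm{rd}}
\newcommand{\Dc}{D_\mathrm{cr}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cT}{\mathcal{T}}

\begin{document}

\title{Worst-Case Conditional Rate-Distortion-Perception Trade-Off: Side Information Can Cancel Common Randomness}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Generative codecs are often asked for reconstructions that look realistic next to a given context. We study fixed-length coding of a memoryless, square-integrable source under squared-error or Hamming distortion, with a total variation constraint on the joint law of the reconstruction and the side information. The side information may depend arbitrarily on the source block, and we show that it can be harmful. When only the decoder has it, we give a single-letter formula for the worst-case distortion at every positive rate, common randomness rate and total variation budget. The formula is the optimum with neither side information nor common randomness, so even unlimited common randomness gains nothing in the worst case. When both terminals have it, the total variation vanishes and common randomness is sufficient, the worst-case distortion of a finite-alphabet or scalar Gaussian source equals the best minimum distance of an error-correcting code of the same rate. In that regime, side information never hurts a uniform binary source if and only if the Gilbert--Varshamov bound is asymptotically tight. For uniform sources over large fields of square order, it can remove almost the entire gain from common randomness. A loss also occurs with memoryless decoder side information, for spherical letters of high dimension.
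\end{abstract}

\section{Introduction}\label{sec:intro}
Learned codecs owe much of their visual quality to training objectives that match the distribution of the reconstruction to that of the data. Blau and Michaeli \cite{blau} formalize the cost of doing so as the rate-distortion-perception trade-off. A distinctive feature of this trade-off is the role of common randomness. Without it, perfect realism doubles the minimum mean-squared error \cite{blau,yan}. With it, the distortion can be smaller \cite{saldi,theis,wagner}, and for a Gaussian source the penalty disappears at high rate.

A reconstruction is often viewed together with some context, such as an earlier frame, a caption or a base layer. Niu, G\"und\"uz, Bai and Han \cite{niu} bring common side information into the problem, with a total variation budget on the whole block. Their converse for this constraint assumes that the output and the side information are jointly independent and identically distributed (i.i.d.), and they ask whether side information can reduce the need for common randomness. Hamdi, Wagner and G\"und\"uz \cite{hwg} answer this for memoryless side information at both terminals and vanishing total variation. Side information supplies common randomness when only the law of the reconstruction is constrained, and supplies none when its joint law with the reconstruction is constrained. They also solve the memoryless problem under the joint constraint when only the decoder has the side information. The joint constraint is the conditional perceptual quality of Xu \emph{et al.} \cite{xu}. Recent surveys are \cite{chen,hg}.

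The joint constraint raises a question that has no classical counterpart. In rate-distortion theory, side information never hurts, because it can be ignored \cite{gray}. The same is true under a constraint on the reconstruction alone. But a reconstruction that must be plausible \emph{given} the side information cannot ignore it. We therefore ask how large the optimal distortion can become when a fixed memoryless source is paired with arbitrary side information. The code has fixed length and may be tailored to the joint distribution.

The answer depends on who sees the side information. If only the decoder does, a random list containing the source erases the whole benefit of common randomness, and the worst case has a single-letter formula (Theorem~\ref{thm:dec}). Suppose instead that both terminals do, that realism is near-perfect, and that common randomness is sufficient. For finite-alphabet and scalar Gaussian sources, the worst case is then exactly the optimal rate-distance trade-off of error-correcting codes (Theorem~\ref{thm:com}). Evaluating it is thus equivalent to the central open problem of combinatorial coding theory. We do not solve that problem, but algebraic-geometry codes already show that almost all of the benefit can be lost over large alphabets. Both results have one-shot versions (Theorem~\ref{thm:one}), and a loss occurs even within the memoryless model of \cite{hwg} (Theorem~\ref{thm:iid}).

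Two earlier links to coding theory are close in spirit. Omura \cite{omura} relates Gilbert-type and expurgated bounds to rate-distortion functions, and McEliece and Posner \cite{mp} relate the hardest source in ordinary lossy compression to a covering problem. Here realism turns covering into packing, and side information makes the link an equality for a memoryless source. Our proofs borrow Gilbert's greedy construction \cite{gilbert}, posterior sampling \cite{blau,xu}, soft covering and the likelihood encoder \cite{cuff}, and an estimate familiar from contrastive learning \cite{oord}.

\section{Problem Setup and Main Result}\label{sec:setup}
Let $\{X_i\}$ be i.i.d.\ with law $P_X$ on a closed set $\cX\subseteq\mathbb{R}^k$, and let $\E|X|^2<\infty$. The distortion is
\[
D(x^n,y^n)=\|x^n-y^n\|^2,\qquad \|x^n\|^2:=\frac1n\sum_{i=1}^n|x_i|^2 .
\]
Hamming distortion is the case where $\cX$ is the vertex set of a regular simplex with unit edges. We write $[m]=\{1,\dots,\lfloor m\rfloor\}$, $\dtv$ for total variation and $h$ for binary entropy. The base of $\log$ is $2$.

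\emph{Side information} is a sequence $\mathbf{Z}$ of random variables with values in standard Borel spaces, one for each $n$, jointly distributed with $X^n$ in any way. The $n$th variable is denoted by $Z$. The common randomness $K$ is independent of $(X^n,Z)$ and uniform on $[2^{nR_0}]$, or on $[0,1]$ if $R_0=\infty$.

\begin{defn}
An $(n,2^{nR},2^{nR_0})$ code consists of an encoder that produces $M\in[2^{nR}]$ and a decoder that produces $Y^n\in\cX^n$ from $(M,Z,K)$. Both may be stochastic. The encoder observes $(X^n,Z,K)$ in the case of \emph{common} side information, and $(X^n,K)$ in the case of \emph{decoder} side information.
\end{defn}

\begin{defn}[Achievability]
The tuple $(R,R_0,\Delta,\Pi)$ is achievable for $\mathbf{Z}$ if, for every $\epsilon>0$ and all large $n$, some $(n,2^{n(R+\epsilon)},2^{n(R_0+\epsilon)})$ code satisfies
\begin{align}
\E\,D(X^n,Y^n)&\le\Delta+\epsilon,\notag\\
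\dtv(P_{Y^nZ},P_{X^nZ})&\le\Pi+\epsilon.\label{eq:perc}
\end{align}
Take the infimum of the achievable $\Delta$, and then the supremum over $\mathbf{Z}$. The result is the \emph{worst-case distortion}, denoted by $\Delta^{(c)}(R,R_0,\Pi)$ for common and $\Delta^{(d)}(R,R_0,\Pi)$ for decoder side information. The infimum for constant $Z$ is denoted by $\Delta_\emptyset(R,R_0,\Pi)$.
\end{defn}

The supremum is taken separately at each $(R,R_0,\Pi)$. We will compare it with three single-letter functions.

\begin{defn}
Consider the infimum of $\E|X-Y|^2$ subject to $I(X;Y)\le R$. It is denoted by $\Dm(R)$ when $Y$ ranges over $\mathbb{R}^k$, by $\Dr(R)$ when $Y$ ranges over $\cX$, and by $\Dc(R)$ when $P_Y=P_X$ is required.
\end{defn}

These functions are finite and convex, hence continuous for $R>0$. For finite alphabets and for the scalar Gaussian source, it is known that $\Delta_\emptyset(R,0,0)=2\Dm(R)$ and $\Delta_\emptyset(R,\infty,0)=\Dc(R)$ \cite{saldi,wagner,hwg}. The difference is the gain from common randomness. Our first result is that decoder side information can remove all of it.

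\begin{thm}\label{thm:dec}
For all $R>0$, $R_0\in[0,\infty]$ and $\Pi\in[0,1]$,
\begin{equation}\label{eq:dec}
\Delta^{(d)}(R,R_0,\Pi)=2(1-\Pi)\Dm(R)+\Pi\,\Dr(R).
\end{equation}
The right side also equals $\Delta_\emptyset(R,0,\Pi)$ and $\Delta^{(c)}(R,0,\Pi)$.
\end{thm}

For a standard Gaussian source, \eqref{eq:dec} is $(2-\Pi)2^{-2R}$. The worst case is approached by the following side information.

\begin{defn}
An \emph{$N$-list} for a random vector $X$ is $Z=(B_1,\dots,B_N)$, where the $B_j$ are i.i.d.\ with the law of $X$, and $X=B_J$ for an index $J$ that is uniform on $[N]$ and independent of $Z$. We write $y\in Z$ if $y$ is one of the entries.
\end{defn}

To state the result for common side information, we attach a set $\cT_n$ to the source in each of three cases.
\begin{itemize}
\item[(F)] $\cX$ is finite, and $\cT_n$ is the type class of an $n$-type $P_n$, where $P_n\to P_X$.
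\item[(H)] $X$ is uniform on $q$ letters with Hamming distortion, and $\cT_n=\cX^n$.
\item[(G)] $X$ is standard Gaussian on $\mathbb{R}$, and $\cT_n=\{x^n:\|x^n\|=1\}$.
\end{itemize}

\begin{defn}
For a set $\mathcal{S}$, let $A(\mathcal{S},\Delta)$ be the largest size of a subset whose pairwise distortions all exceed $\Delta$. The \emph{optimal code distance} at rate $R$ is
\[
\delta(R)=\sup\Big\{\Delta>0:\limsup_{n\to\infty}\tfrac1n\log A(\cT_n,\Delta)>R\Big\},
\]
with $\sup\emptyset=0$.
\end{defn}

The three cases give constant-composition codes, ordinary $q$-ary codes and spherical codes.

\begin{thm}\label{thm:com}
In cases (F), (H) and (G), for all $R>0$ and $R_0\in[0,\infty]$,
\[
\delta(R)\le\Delta^{(c)}(R,R_0,0)\le2\Dm(R).
\]
If $R_0=\infty$, or if $\cX$ is finite and $R+R_0\ge H(X)$, then
\[
\Delta^{(c)}(R,R_0,0)=\delta(R).
\]
\end{thm}

\begin{cor}\label{cor:gv}
Consider common side information with $\Pi=0$.
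\begin{itemize}
\item[(a)] For the uniform binary source, $\Delta^{(c)}(R,\infty,0)=\Delta_\emptyset(R,\infty,0)$ for all $R\in(0,1)$ if and only if the binary Gilbert--Varshamov bound is asymptotically tight. For the Gaussian source, this equality holds for all $R>0$ if and only if Shannon's lower bound for spherical codes \cite{shannon} is tight in the exponent.
\item[(b)] In case (H), let $q$ be the square of a prime power. If $q\ge49$, then $\Delta^{(c)}(R,\infty,0)>\Delta_\emptyset(R,\infty,0)$ on an interval of rates. If $R=\tau\log q$ with $\tau\in(0,1)$ fixed, then as $q\to\infty$,
\[
\frac{\Delta_\emptyset(R,0,0)-\Delta^{(c)}(R,\infty,0)}{\Delta_\emptyset(R,0,0)-\Delta_\emptyset(R,\infty,0)}=O\Big(\frac{\log q}{\sqrt q}\Big).
\]
\end{itemize}
\end{cor}

The ratio in (b) is the fraction of the gain from common randomness that survives.

For the uniform binary source with $R_0=\infty$ and $\Pi=0$, put $a=h^{-1}(1-R)\le\frac12$. The distortion without side information is the Gilbert--Varshamov distance $a$. The worst case for decoder side information is the Elias--Bassalygo distance $2a(1-a)$. The worst case for common side information is the true optimal distance. The linear programming bound \cite{mrrw} shows that the last two differ at low rates.

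The mechanisms behind both theorems need no asymptotics. The next result takes $n=1$. Since its constants do not depend on the dimension $k$, it covers a block of a source with arbitrary memory. Call a code \emph{exact} if $P_{YZ}=P_{XZ}$, and let $\sigma(L)$ be the least mean-squared error of a quantizer with $L$ points in $\mathbb{R}^k$.

\begin{thm}\label{thm:one}
(a) Let the squared diameter of $\cX$ be at most $\dmax$, and let $L,\beta$ be positive integers. For any decoder side information, some exact code with $L$ messages and no common randomness has distortion at most $2\sigma(L)$. If the decoder side information is an $L\beta^2$-list, every exact code with $L$ messages and unlimited common randomness has distortion at least
\[
\sigma(L)+\sigma(L\beta^3)-3\dmax/\beta .
\]

(b) Let $\cX$ be finite and $\Delta\ge0$. For any common side information, some exact code with $A(\cX,\Delta)$ messages and unlimited common randomness has $D(X,Y)\le\Delta$ almost surely. If $X$ is uniform and the isometries of $\cX$ act transitively, there is side information for which fewer messages do not suffice.
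\end{thm}

Finally, we return to the memoryless model of \cite{niu,hwg}, in which $Z=Z^n$ and the pairs $(X_i,Z_i)$ are i.i.d. Put $c(s)=\sqrt{1-2^{-2s}}$.

\begin{thm}\label{thm:iid}
Let $R>0$, $R_0=\infty$ and $\Pi=0$.

(a) For finite alphabets, memoryless common side information never increases the optimal distortion.

(b) Let $X_i$ be uniform on the unit sphere of $\mathbb{R}^k$, let $Z_i$ be a $\lceil2^{k(R+1)}\rceil$-list for $X_i$, and let the rate be $kR$. As $k\to\infty$, the optimal distortion is at most $2-2c(R)+o(1)$ without side information. With $Z^n$ as decoder side information it is at least
\[
2-2c(R)c(R+1)-o(1).
\]
\end{thm}

The ratio of the two limits in (b) exceeds $1$ at every rate and tends to $5/4$ as $R\to\infty$.

\section{Preliminary Results}\label{sec:prelim}
We use the rate-distortion theorem and its strong converse in the following form.

\begin{lem}[\cite{berger,kieffer}]\label{lem:rd}
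Let $R>0$, and let $\mathcal{C}$ range over subsets of $(\mathbb{R}^k)^n$ with at most $2^{nR}$ points. As $n\to\infty$,
\begin{gather*}
\inf_{\mathcal{C}}\E\min_{y^n\in\mathcal{C}}D(X^n,y^n)\to\Dm(R),\\
\sup_{\mathcal{C}}\Prob\Big(\min_{y^n\in\mathcal{C}}D(X^n,y^n)\le t\Big)\to0\quad\text{if }t<\Dm(R).
\end{gather*}
The same holds for $\Dr$ when $\mathcal{C}\subseteq\cX^n$.
\end{lem}

The next lemma is a standard second-moment form of soft covering; compare \cite{cuff}.

\begin{lem}\label{lem:sc}
Let $(B,M)$ be a pair in which $M$ takes $L$ values, and let $B_1,\dots,B_N$ be i.i.d.\ copies of $B$. Then
\[
\E\,\dtv\Big(\frac1N\sum_{j}P_{M|B=B_j},\,P_M\Big)\le\frac12\sqrt{\frac{\kappa}{N}},
\]
where $\kappa=\sum_m\E[P_{M|B}(m|B)^2]/P_M(m)\le L$.
\end{lem}
\begin{IEEEproof}
The mean absolute error at $m$ is at most the square root of $\E[P_{M|B}(m|B)^2]/N$. Sum over $m$ and apply Cauchy--Schwarz with weights $P_M(m)$.
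\end{IEEEproof}

The two remaining lemmas carry the main arguments. The first says that a random quantizer no larger than the largest packing can preserve any given distribution.

\begin{lem}\label{lem:pack}
Let $\mathcal{S}$ be finite and $\Delta\ge0$. Let $\mathcal{F}$ be the set of maps $F:\mathcal{S}\to\mathcal{S}$ that take at most $A(\mathcal{S},\Delta)$ values and satisfy $D(x,F(x))\le\Delta$ for all $x$. For every law $\mu$ on $\mathcal{S}$, there is a random $F\in\mathcal{F}$ such that $F(X)\sim\mu$ whenever $X\sim\mu$ is independent of $F$.
\end{lem}
\begin{IEEEproof}
Given $\phi:\mathcal{S}\to\mathbb{R}$, scan $\mathcal{S}$ in order of nonincreasing $\phi$. Select a point if its distortion from every point selected so far exceeds $\Delta$. At most $A(\mathcal{S},\Delta)$ points are selected. Let $F_\phi$ fix the selected points, and send every other $x$ to a point that was selected before $x$ was scanned and lies within distortion $\Delta$ of it. Then $F_\phi\in\mathcal{F}$, and $\phi(F_\phi(x))\ge\phi(x)$ for all $x$.

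If $\mu$ were outside the convex hull of the finitely many laws of $F(X)$, $F\in\mathcal{F}$, a separating hyperplane would give $\phi$ with $\E\,\phi(F(X))<\E\,\phi(X)$ for every $F\in\mathcal{F}$. This fails for $F_\phi$.
\end{IEEEproof}

Among the admissible laws of $F$ we always take the one of least Euclidean norm. It is a semialgebraic, hence Borel, function of $\mu$.

The last lemma says that a long list tells the decoder almost nothing about the mean of the source. Moreover, no entry is closer to the decoder's estimate than it is to a quantizer slightly larger than the list.

\begin{lem}\label{lem:list}
Let $X$ be a square-integrable vector in a Euclidean space with norm $\|\cdot\|$, and let the decoder side information $Z$ be an $N$-list for $X$. For a code with $L$ messages and any common randomness, put $V=(M,K)$ and
\begin{gather*}
\hat X=\E[X|V],\qquad W=\E\big[\|X-\hat X\|^2\,\big|\,V\big],\\
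\theta=\min\{1,\,1/(NP_{M|K}(M|K))\}.
\end{gather*}
Draw $N'$ i.i.d.\ copies of $\hat X$, independently of everything else, and let $\rho(y)$ be the squared distance from $y$ to the nearest one.
\begin{itemize}
\item[(i)] Outside an event of probability at most $N/N'+\frac12\sqrt{L/N}$, every $y\in Z$ satisfies $\|\hat X-y\|^2\ge\rho(y)$.
\item[(ii)] We have $\E\theta\le L/N$. If the output $Y$ is square-integrable and $e=\E\|\hat X-Y\|^2$, then
\[
\E\|X-Y\|^2\ge\E W+e-2\sqrt{e\,\E[W\theta]}.
\]
\end{itemize}
\end{lem}
\begin{IEEEproof}
(i) Given $(Z,K)$, the law of $M$ is the average of the encoder's output laws at $B_1,\dots,B_N$. Lemma~\ref{lem:sc}, applied for each value of $K$, gives
\[
\dtv(P_{VZ},P_VP_Z)\le\tfrac12\sqrt{L/N}.
\]
Under $P_VP_Z$ and given $B_j$, the distances from $B_j$ to $\hat X$ and to its $N'$ copies are i.i.d. The first is strictly the smallest with probability at most $1/(N'+1)$. Take a union bound over $j$.

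(ii) The first claim follows from $\E[1/P_{M|K}(M|K)]\le L$. Run the encoder on every entry $B_j$, with the same $K$ and independent private randomness. This gives labels $M_1,\dots,M_N$ with $M_J=M$. Let $\mathcal{I}=\{j:M_j=M\}$. Given $(V,Z)$ and the labels, $J$ is uniform on $\mathcal{I}$, so the conditional mean of $X$ is $\bar B=|\mathcal{I}|^{-1}\sum_{j\in\mathcal{I}}B_j$.

Given only $V$ and the labels, the entries indexed by $\mathcal{I}$ are i.i.d.\ with law $P_{X|V}$. Hence $\E\|\bar B-\hat X\|^2=\E[W/|\mathcal{I}|]$. Given $V$, the variable $|\mathcal{I}|-1$ is binomial with parameters $N-1$ and $p=P_{M|K}(M|K)$, so
\[
\E\big[1/|\mathcal{I}|\,\big|\,V\big]=\frac{1-(1-p)^N}{Np}\le\theta .
\]
Put $\hat X_Z=\E[X|V,Z]=\E[\bar B|V,Z]$. By Jensen's inequality, $\E\|\hat X_Z-\hat X\|^2\le\E[W\theta]$. Since $X\perp Y\,|\,V,Z$,
\[
\E\|X-Y\|^2=\E W+e-2\,\E\langle\hat X_Z-\hat X,\,Y-\hat X\rangle ,
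\]
and Cauchy--Schwarz completes the proof.
\end{IEEEproof}

\section{Achievability}\label{sec:ach}
We first prove that the right side of \eqref{eq:dec} is achievable for every $\mathbf{Z}$, with no common randomness and no side information at the encoder. This gives all the upper bounds in Theorem~\ref{thm:dec}, and the bound $2\Dm(R)$ in Theorem~\ref{thm:com}.

\begin{IEEEproof}
Let $M$ be the index of any quantizer of $X^n$, and draw $Y^n$ from $P_{X^n|M,Z}$. Then $P_{Y^nZ}=P_{X^nZ}$, and
\begin{align}
\E\,D(X^n,Y^n)&=2\,\E\|X^n-\E[X^n|M,Z]\|^2\notag\\
&\le2\,\E\|X^n-\E[X^n|M]\|^2.\label{eq:post}
\end{align}
By Lemma~\ref{lem:rd}, this can be made at most $2\Dm(R)+o(1)$. The encoder tosses a private coin and announces the outcome with one bit. With probability $1-\Pi$ it uses the code just described. Otherwise it uses an ordinary code with distortion $\Dr(R)+o(1)$. The total variation is at most $\Pi$ by convexity.
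\end{IEEEproof}

With an optimal $L$-point quantizer, \eqref{eq:post} also proves the first claim of Theorem~\ref{thm:one}(a). Next we prove that every $\Delta>\delta(R)$ is achievable under the conditions for equality in Theorem~\ref{thm:com}.

\begin{IEEEproof}
Put $A=A(\cT_n,\Delta)$, so that $A\le2^{n(R+o(1))}$. There is a map $\psi$ from $\cX^n$ to a finite set $\mathcal{S}\subseteq\cT_n$ such that $\bar X=\psi(X^n)$ satisfies $\E\|X^n-\bar X\|^2\to0$. In case (H), take the identity. In case (F), change at most $n\,\dtv(\hat P,P_n)$ letters, where $\hat P$ is the type of $X^n$. In case (G), project onto the sphere and round to a finite $1/n$-net. Let $\mu_z$ be the law of $\bar X$ given $Z=z$. We begin with $R_0=\infty$.

\paragraph*{Encoder}
Both terminals use $z$ and $K$ to draw the map $F$ of Lemma~\ref{lem:pack} for $\mu_z$. The encoder sends the index of $\bar Y=F(\bar X)$ in the range of $F$. This takes at most $A$ messages.

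\paragraph*{Decoder}
The decoder recovers $\bar Y$. It draws $Y^n$ from the conditional law of $X^n$ given $Z=z$ and given that $\psi(X^n)$ takes the value $\bar Y$.

\paragraph*{Analysis}
Given $Z=z$, the map $F$ is independent of $\bar X$, so $\bar Y\sim\mu_z$. Hence $(\bar Y,Y^n,Z)$ has the same law as $(\bar X,X^n,Z)$, and the total variation in \eqref{eq:perc} is zero. Since $D(\bar X,\bar Y)\le\Delta$, the triangle inequality in $L^2$ gives $\E\,D(X^n,Y^n)\le\Delta+o(1)$.

Now let $\cX$ be finite, $R_0<\infty$ and $R+R_0\ge H(X)$. Fix $z$, and put $\Gamma(y|x)=\Prob(F(x)=y)$. We synthesize the channel $\Gamma$ from $\bar X$ to $\bar Y$. Since $\Gamma$ preserves $\mu_z$,
\begin{align*}
\sum_{x,y}\frac{\mu_z(x)\Gamma(y|x)^2}{\mu_z(y)}
&\le\sum_y\max_x\Gamma(y|x)\\
&\le\sum_y\Prob(y\in F(\mathcal{S}))\le A .
\end{align*}
The left side is the constant $\kappa$ of Lemma~\ref{lem:sc} for the reverse channel $P_{\bar X|\bar Y}$.

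Let $L=\lfloor2^{n(R+\epsilon)}\rfloor$ and $L_0=\lfloor2^{n(R_0+\epsilon)}\rfloor$. Draw codewords $y(m,m_0)$ independently from $\mu_z$, for $(m,m_0)\in[L]\times[L_0]$. Define an auxiliary law $Q$ under which $(M,K)$ is uniform, $\bar Y=y(M,K)$, and $\bar X$ is generated by the reverse channel. Two applications of Lemma~\ref{lem:sc} bound the expectation of
\[
\dtv(Q_{\bar XK},\mu_zP_K)+\dtv(Q_{\bar Y},\mu_z)
\]
by $\frac12\sqrt{A/L}+\frac12\sqrt{|\cT_n|/(LL_0)}$. This tends to zero uniformly in $z$, because $|\cT_n|\le2^{n(H(X)+o(1))}$.

Take the first codebook of positive probability, in a fixed enumeration, that meets this bound. Encode with $Q_{M|\bar XK}$, and let the decoder set $\bar Y=y(M,K)$. The induced law is within $o(1)$ of $Q$. Thus the law of $\bar Y$ is within $o(1)$ of $\mu_z$, and $D(\bar X,\bar Y)\le\Delta$ with probability $1-o(1)$. The decoder draws $Y^n$ as before. As the distortion is bounded, both constraints change by $o(1)$.
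\end{IEEEproof}

The construction for $R_0=\infty$, with $n=1$, $\mathcal{S}=\cX$ and $\psi$ the identity, proves the first claim of Theorem~\ref{thm:one}(b).

\section{Converse}\label{sec:conv}
In both converses the side information is a list that contains the source. For decoder side information its entries are independent. For common side information they form a code.

\begin{IEEEproof}[Proof of Theorem~\ref{thm:dec}]
Fix $r>R$, and let $Z$ be an $N$-list for $X^n$ with $N=\lceil2^{nr}\rceil$. Suppose that $(R,R_0,\Delta,\Pi)$ is achievable, and take codes for some $\epsilon<r-R$. Apply Lemma~\ref{lem:list} to $X^n$, with $L\le2^{n(R+\epsilon)}$ and $N'=\lfloor2^{n(r+\epsilon)}\rfloor$. Both $L/N$ and $N/N'$ tend to zero.

The variables $\|X^n\|^2$ are averages of i.i.d.\ integrable terms, so they are uniformly integrable. Hence so are the variables $W\le\E[\|X^n\|^2|V]$. Since $0\le\theta\le1$ and $\E\theta\to0$, we get $\E[W\theta]\to0$. Also $e\le2\E W+2(\Delta+\epsilon)$ is bounded. Lemma~\ref{lem:list}(ii) therefore gives
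\begin{equation}\label{eq:G}
\Delta+\epsilon\ge\E G-o(1),\qquad G:=W+\|\hat X-Y^n\|^2 .
\end{equation}
Fix $t_0<\Dr(R+\epsilon)$, $t_1<\Dm(R+\epsilon)$ and $t_2<\Dm(r+\epsilon)$. We bound $G$ in three steps.

First, for each value of $K$, the estimate $\hat X$ takes at most $L$ values. By Lemma~\ref{lem:rd}, $\Prob(\|X^n-\hat X\|^2\le t\,|\,V)$ tends to zero in mean for every $t<\Dm(R+\epsilon)$. Since $W\ge t\,\Prob(\|X^n-\hat X\|^2>t\,|\,V)$, taking $t>t_1$ gives $\Prob(W\ge t_1)\to1$.

Second, let $Y^*$ be a measurably chosen point of $\cX^n$ nearest to $\hat X$. Then
\[
G\ge W+\|\hat X-Y^*\|^2=\E\big[\|X^n-Y^*\|^2\,\big|\,V\big].
\]
For each value of $K$, the variable $Y^*$ takes at most $L$ values in $\cX^n$. The argument of the first step gives $\Prob(G\ge t_0)\to1$.

Third, $\Prob(\rho(X^n)>t_2)\to1$ by Lemma~\ref{lem:rd}, and $X^n\in Z$ always. The function $\rho$ is independent of $(X^n,Y^n,Z)$. Applying \eqref{eq:perc} for each of its realizations gives
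\[
\Prob(Y^n\in Z,\ \rho(Y^n)>t_2)\ge1-\Pi'-o(1),
\]
where $\Pi'=\min\{1,\Pi+\epsilon\}$. With Lemma~\ref{lem:list}(i) and the first step, this yields $\Prob(G\ge t_1+t_2)\ge1-\Pi'-o(1)$.

Since $G\ge0$, the last two steps imply
\[
\E G\ge(1-\Pi')(t_1+t_2)+\Pi't_0-o(1).
\]
Insert this in \eqref{eq:G}. Let $n\to\infty$, let the $t_i$ increase to their bounds, and let $\epsilon\to0$. We obtain
\begin{equation}\label{eq:r}
\Delta\ge(1-\Pi)\big(\Dm(R)+\Dm(r)\big)+\Pi\,\Dr(R).
\end{equation}
Letting $r\downarrow R$ proves \eqref{eq:dec}.

It remains to treat constant $Z$ and $R_0=0$. Then $\E\,D(X^n,Y^n)=\E G$, and $\hat X$ takes at most $2^{n(R+2\epsilon)}$ values. Let $\rho(y)$ be the squared distance from $y$ to this set of values, so that $\|\hat X-Y^n\|^2\ge\rho(Y^n)$ always. The same three steps apply, with $t_2<\Dm(R+2\epsilon)$ and without the event $Y^n\in Z$. So $\Delta_\emptyset(R,0,\Pi)$ is at least the right side of \eqref{eq:dec}. The same then holds for $\Delta^{(c)}(R,0,\Pi)\ge\Delta_\emptyset(R,0,\Pi)$.
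\end{IEEEproof}

Note that a single list, with exponent $r$, forces \eqref{eq:r} at all rates $R<r$ at once.

\begin{IEEEproof}[Proof of Theorem~\ref{thm:com}]
It remains to prove the lower bound $\delta(R)$. Take $\Delta'>0$ and $\gamma>0$ such that $A=A(\cT_n,\Delta')\ge2^{n(R+2\gamma)}$ for infinitely many $n$. For each $n$, take a largest code $x^n(1),\dots,x^n(A)$ in $\cT_n$ with pairwise distortions above $\Delta'$. We transform it at random into $B_1,\dots,B_A$ as follows.
\begin{itemize}
\item[(H)] Add one uniform vector, modulo $q$, to all codewords.
\item[(F)] Draw $\hat P$ with the law of the type of $X^n$. Change at most $n\,\dtv(\hat P,P_n)$ letters of each codeword so that it has type $\hat P$. Then apply one uniform permutation of the coordinates to all codewords.
\item[(G)] Apply one uniform orthogonal map to all codewords, and scale them by one independent copy of $\|X^n\|$.
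\end{itemize}
Each $B_j$ has law $P_X^n$. So we may let $Z=(B_1,\dots,B_A)$ and $X^n=B_J$, with $J$ uniform and independent of $Z$.

Fix $0<\Delta''<\Delta'$. In each case, with probability $1-o(1)$ the entries of $Z$ have pairwise distortions above $\Delta''$. Call such $Z$ good. Consider a code with $L\le2^{n(R+\epsilon)}$ messages, where $\epsilon<\gamma$, that satisfies \eqref{eq:perc} with $\Pi=0$. Then $\Prob(Y^n\in Z)\ge1-\epsilon$.

Given $Z$, $K$ and the decoder's private randomness, there are at most $L$ possible outputs, while $J$ is still uniform. Hence
\begin{equation}\label{eq:count}
\Prob(Y^n=X^n,\ Z\text{ good})\le L/A .
\end{equation}
If $Z$ is good, $Y^n\in Z$ and $Y^n\ne X^n$, then the distortion exceeds $\Delta''$. Along the chosen subsequence of blocklengths, therefore,
\[
\E\,D(X^n,Y^n)\ge\Delta''(1-\epsilon-o(1)).
\]
Let $\epsilon\to0$ and $\Delta''\uparrow\Delta'$, and take the supremum over $\Delta'$.
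\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:one}]
Only the lower bounds remain. For (a), apply Lemma~\ref{lem:list} with $N=L\beta^2$ and $N'=L\beta^3$. We have $\E W\ge\sigma(L)$. Exactness gives $Y\in Z$ almost surely and $\E\rho(Y)=\E\rho(X)\ge\sigma(N')$. As $\rho(Y)\le\dmax$, part (i) of the lemma gives
\[
e\ge\sigma(N')-\tfrac32\dmax/\beta .
\]
Since $e\le\dmax$ and $W\le\dmax/2$, the last term in part (ii) has magnitude at most $\sqrt2\,\dmax/\beta$. The claim follows from $\frac32+\sqrt2<3$.

For (b), let $Z$ be the image of a largest code under a uniform isometry, and let $X$ be a uniformly chosen entry. By transitivity, $X$ is uniform on $\cX$. Exactness and $D(X,Y)\le\Delta$ force $Y=X$, so the count in \eqref{eq:count} gives $L\ge A(\cX,\Delta)$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Corollary~\ref{cor:gv}]
By Theorem~\ref{thm:com}, we must compare $\delta$ with $\Dc$. In case (H), the optimal rate-distortion test channel has uniform output. So for $0<R<\log q$, the value $\Dc(R)$ is the root $\Delta\in(0,1-1/q)$ of
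\begin{equation}\label{eq:gv}
R=\log q-h(\Delta)-\Delta\log(q-1).
\end{equation}
This is the Gilbert--Varshamov curve. In case (G), $\Dc(R)=2-2c(R)$ \cite{wagner,hwg}. Equivalently, $R=-\log\sin\vartheta$ with $\Delta=2-2\cos\vartheta$, which is Shannon's bound at angle $\vartheta\in(0,\pi/2)$. Both curves are continuous and strictly decreasing. Hence the optimal code exponent exceeds the curve at some distance exactly when $\delta>\Dc$ at some rate. This proves (a).

For $q$ the square of a prime power, Tsfasman, Vl\u{a}du\c{t} and Zink \cite{tvz} and Ihara \cite{ihara} give linear codes showing that
\[
\limsup_{n\to\infty}\frac{\log A(\cX^n,\Delta)}{n\log q}\ge1-\Delta-\frac1{\sqrt q-1}.
\]
For $q\ge49$ this line exceeds \eqref{eq:gv} on an interval \cite{tvz}, which proves the first claim of (b). Next, $\Dm$ is convex with $\Dm(0)\le\frac12$ and $\Dm(\log q)=0$. Hence
\[
1-\tau-\frac1{\sqrt q-1}\le\delta(R)\le2\Dm(R)\le1-\tau .
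\]
On the other hand, \eqref{eq:gv} gives $\Dc(R)=1-\tau-(h(\tau)+o(1))/\log q$. The numerator in (b) is thus at most $1/(\sqrt q-1)$, and the denominator is $(h(\tau)+o(1))/\log q$.
\end{IEEEproof}

For a linear code, the list in case (H) is the coset that contains $X^n$. The harmful side information in (b) can therefore be taken to be a syndrome of the source.

\section{Memoryless Side Information}\label{sec:iid}
The side information used so far depends on the whole block. We now prove Theorem~\ref{thm:iid}, which describes what remains when it is generated letter by letter.

\begin{IEEEproof}[Proof of Theorem~\ref{thm:iid}(a)]
By \cite[Theorem~17]{hwg}, the distortion $\E|X-Y|^2$ is achievable with enough common randomness whenever $P_{YZ}=P_{XZ}$ and $I(X;Y|Z)\le R$. For $\lambda>0$, let $\Phi_\lambda(\mu)$ be the minimum of $\E|X-Y|^2+\lambda I(X;Y)$ over couplings of $\mu$ with itself. Feydy \emph{et al.} \cite[Propositions~3 and~4]{feydy} show that such a functional is concave in $\mu$ when the kernel $2^{-|x-y|^2/\lambda}$ is positive definite, as it is here. Therefore
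\begin{multline*}
\min_{P_{YZ}=P_{XZ}}\big[\E|X-Y|^2+\lambda I(X;Y|Z)\big]\\
=\E\,\Phi_\lambda(P_{X|Z})\le\Phi_\lambda(P_X).
\end{multline*}
Subtract $\lambda R$ and take the supremum over $\lambda>0$. Both distortion-rate curves are convex and nonincreasing, so this shows that the conditional one is at most $\Dc(R)$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:iid}(b)]
Let $\mu$ be uniform on the sphere. For a unit vector $v$ and $s>0$, we use the standard cap estimate
\begin{equation}\label{eq:cap}
2^{-ks-o(k)}\le\mu\{x:\langle v,x\rangle\ge c(s)\}\le2^{-(k-1)s}.
\end{equation}
Without side information, take $s<R$, and let $Y$ be uniform on this cap with center $v=X$. Then $Y\sim\mu$, $I(X;Y)\le kR$ for large $k$, and $|X-Y|^2\le2-2c(s)$. This distortion is achievable by \cite[Corollary~10]{hwg}, with the auxiliary variable a fine quantization of $Y$. Letting $s\uparrow R$ proves the first claim.

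For the second claim, put $r=R+1$ and $N=\lceil2^{kr}\rceil$. Take a code of rate $kR+\epsilon$ and total variation at most $\epsilon\le1$. Let $T$ be uniform on $[n]$, and put
\[
U=(T,M,K,(Z_i)_{i\ne T}),\quad (X,Y,Z)=(X_T,Y_T,Z_T).
\]
Then $U\perp Z\,|\,X$ and $X\perp Y\,|\,U,Z$. Since the pairs $(X_i,Z_i)$ are i.i.d., the chain rule gives
\[
n(kR+\epsilon)\ge I(X^n;M,K|Z^n)\ge nI(X;U|Z).
\]
Also $\Prob(Y\in Z)\ge1-\epsilon$. We replace $Y$ by $B_1$ when $Y\notin Z$, which changes $\E\langle X,Y\rangle$ by at most $2\epsilon$.

Since $I(X;U)\le H(M)<\infty$, the law $P_{XU}$ has a density $\ell(x,u)$ with respect to $\mu P_U$. Write $\ell=\ell(X,U)$. Given $(X,U,J)$, the other entries of the list are i.i.d.\ with law $\mu$. Jensen's inequality gives
\begin{align*}
I(X;U|Z)&=\E\log\frac{N\ell}{\sum_j\ell(B_j,U)}\ge\E\log\frac{N\ell}{\ell+N-1}\\
&\ge\E\log\min\{\ell,N\}-1 .
\end{align*}
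The negative part of $\log\ell$ has mean below $1$. So the variable $S=\min\{\frac1k(\log\ell)^+,r\}$ satisfies $\E S\le R+3/k$.

Fix an integer $m\ge2$, and put $\eta=r/m$. For $1\le i<m$, let $\mathcal{E}_i$ be the event $(i-1)\eta\le S<i\eta$, which is determined by $(X,U)$. Put $\ell_i=\ell\,\mathds{1}_{\mathcal{E}_i}$ and $a_i(u)=\int x\,\ell_i(x,u)\,\mu(dx)$. Note that $\ell_i\le2^{ki\eta}\le N2^{-k\eta}$. Let $Q$ be the law under which $U$ and $Z$ are independent and $Y$ is generated by $P_{Y|UZ}$. Then
\begin{align*}
\E[\langle X,Y\rangle\mathds{1}_{\mathcal{E}_i}]
&=\E_Q\Big\langle\frac1N\sum_j\ell_i(B_j,U)B_j,\,Y\Big\rangle\\
&\le\E_Q\max_j\langle a_i(U),B_j\rangle+2^{-k\eta/2}.
\end{align*}
The inequality holds because $Y\in Z$, and because the average differs from $a_i(U)$ by at most $\E_Q[\ell_i(B_1,U)^2]/N\le2^{-k\eta}$ in mean square.

Below, $o(1)$ refers to $k\to\infty$ and is uniform over codes and blocklengths. By \eqref{eq:cap} and a union bound, every unit vector $v$ satisfies
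\[
\E\max_j\langle v,B_j\rangle\le c(r+\eta)+o(1).
\]
Applying \eqref{eq:cap} in the direction of $a_i(u)$, and using $\ell_i\le2^{ki\eta}$, gives
\[
|a_i(u)|\le c((i+1)\eta)\,\Prob(\mathcal{E}_i|U=u)+o(1).
\]
The function $c$ is concave, so it lies below its tangent $g(s)=c(R)+c'(R)(s-R)$, which is increasing. On $\mathcal{E}_i$ we have $(i+1)\eta\le S+2\eta$. Combining these bounds,
\begin{equation}\label{eq:layer}
\E[\langle X,Y\rangle\mathds{1}_{\mathcal{E}_i}]\le c(r+\eta)\,\E[g(S+2\eta)\mathds{1}_{\mathcal{E}_i}]+o(1).
\end{equation}

It remains to consider the event $\mathcal{E}_m=\{S\ge r-\eta\}$. With $b=2^{-2R}$,
\[
c(r)^2g(r)^2=\frac{(1-b/4)\big(1-(1-\ln2)b\big)^2}{1-b}\ge1,
\]
because $\frac14+2(1-\ln2)<1$. On $\mathcal{E}_m$ we thus have $\langle X,Y\rangle\le1\le c(r+\eta)g(S+2\eta)$, so \eqref{eq:layer} also holds for $i=m$. Since $g$ is affine, summing over $i$ gives
\[
\E\langle X,Y\rangle\le c(r+\eta)\,g(R+3/k+2\eta)+o(1).
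\]
The distortion of the original code is at least $2-2\E\langle X,Y\rangle-4\epsilon$. Let $\epsilon\to0$, then $k\to\infty$, and then $m\to\infty$.
\end{IEEEproof}

\section{Conclusion}
When a reconstruction must be realistic jointly with the side information, the gain from common randomness is fragile. For fixed-length codes, decoder side information can remove all of it. With common side information, near-perfect realism and sufficient common randomness, the worst-case distortion of a finite-alphabet or scalar Gaussian source is the optimal minimum distance of codes. Two questions are left open. One is the worst case for common side information at intermediate common randomness rates, or when $R_0$ and $\Pi$ are both positive. The other is the exact worst case over memoryless decoder side information, for which Theorem~\ref{thm:iid}(b) gives only a lower bound.

\end{document}
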